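# Data-driven and Model-based Verification beyond Invariance: Convergent Confidence Bounds for LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian confidence that a stable, partly unknown linear system with bounded inputs satisfies an unbounded-time LTL formula. For every formula we enclose the feasible parameter set between two finite unions of boxes. The volume between them tends to zero in three cases:

- negation-free formulae whose atoms hold strictly at the origin;
- all formulae, if the input and initial sets surround the origin and almost every transfer matrix has full row rank on the unit circle;
- all formulae over non-degenerate labellings, for reachable systems that start at rest, have inputs surrounding the origin, a known state equation, a fully unknown output matrix, and no more outputs than independent inputs.

The confidence is then computable to any accuracy, with a rate in the first two cases. For general stable systems it cannot be approximated.

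## 1 Introduction

A formal guarantee for a physical system is a statement about a model, and models are often estimated from noisy data. A Bayesian treatment accounts for this by reporting a confidence: the posterior probability of the *feasible set*, which consists of the parameters whose models satisfy the specification.

Haesaert, Van den Hof and Abate [1] (see also [2]) developed this approach for linear time-invariant (LTI) systems with unknown output matrices. Their main theorem gives a polyhedral subset of the feasible set for the fragment of linear temporal logic (LTL) generated by conjunction, next and invariance. Under further conditions they prove convergence of the confidence. Their arguments depend on convexity, which disjunction, negation and until destroy.

Related Bayesian methods treat bounded-time formulae, by sampling [3] or by under-approximating chance constraints [4]. Robustly complete abstractions [5] handle unbounded time, but are complete only up to a perturbation of the system, so they do not bound the probability left undecided. Almost-everywhere results are known for systems without inputs [6,7].

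In this contribution we extend the main theorem of [1] to all of LTL for stable models. We show that the undecided volume vanishes under any one of the conditions (A), (B), (C) of Section 3.1, which are the three cases of the abstract. Under (A) and (B) the error bound does not depend on the formula, and the state equation may also be unknown. Condition (C) covers the case study of [1] and its analogues of any order, including non-minimum-phase models. We also show that some condition is needed. To our knowledge, no earlier method is proved to converge to the confidence for such systems and formulae.

## 2 General Framework and Problem Statement

### 2.1 Bayesian Confidence

We use the framework of [1]. A system $\mathbf S$ is represented by an unknown member of a model set $\{\mathbf M(\theta):\theta\in\Theta\}$. A model satisfies $\psi$ if all its output signals do, for initial states in $\mathbb X_{ver}$ and inputs in $\mathbb U_{ver}$. Let $\Theta_\psi$ be the set of such parameters. Given data $Z^{N_s}$, the confidence is

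$$\mathbf P(\mathbf S\vDash\psi\mid Z^{N_s})=\int_{\Theta\cap\Theta_\psi}p(\theta\mid Z^{N_s})\,d\theta. \tag{1}$$

We assume that the posterior density is bounded and that its integrals over rational boxes are computable. For the models below, the complement of $\Theta_\psi$ is a projection of a Borel set, so (1) is well defined.

**Problem 1.** *Given $\psi$ and $\varepsilon>0$, compute an interval of length at most $\varepsilon$ that contains (1).*

### 2.2 Computational Approach

We classify parameter boxes as accepted, rejected or undecided, as is customary for Markov models [8]. The tests use standard tools: approximate finite abstractions [9], robustness margins [10] and LTL model checking [11]. The difficulty is to prove that the undecided volume vanishes. A violation can involve infinitely many time instants, so the boundary of $\Theta_\psi$ has no evident finite description.

## 3 Full LTL Verification of LTI Systems

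Consider the models

$$x(t+1)=A(\eta)x(t)+B(\eta)u(t),\qquad y(t)=C(\xi)x(t)+D(\xi)u(t), \tag{2}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $\theta=(\eta,\xi)$. The matrices $A,B$ are affine in $\eta$, which may be absent, and $C,D$ are linear in $\xi\in\mathbb R^d$. Let $\Theta=\mathbb H\times[-R,R]^d$, where $\mathbb H$ is a compact box on which $A(\eta)$ has spectral radius below one. The sets $\mathbb X_{ver}$ and $\mathbb U_{ver}$ are non-empty polytopes.

The atomic propositions are inequalities $a_i^Ty\le b_i$ with $a_i\ne0$. The letter $L(y)$ is the set of those that hold at $y$. Formulae have the usual LTL semantics [11]. All data defining the models and the labelling are rational.

Vectors and signals carry the supremum norm, and $\mathcal B$ is the closed unit ball of signals. Let $\mathcal Y(\theta)$ be the convex set of output signals. We define $\mathcal Y(\theta)$ and $\Theta_\psi$ over all of $\mathbb H\times\mathbb R^d$. We write $\lambda\theta$ for $(\eta,\lambda\xi)$, so that $\mathcal Y(\lambda\theta)=\lambda\mathcal Y(\theta)$.

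### 3.1 Model Sets and Operating Conditions

Let $G_\theta(z)=C(zI-A)^{-1}B+D$ and

$$\sigma(\theta)=\min_{|z|=1}\ \min_{\|v\|_2=1}\|v^*G_\theta(z)\|_2 .$$

The *standard parameterisation* is that of [1]: $A,B$ are known, and either $\theta=\operatorname{vec}[C\ D]$, or $\theta=\operatorname{vec}C$ with $D=0$. A labelling is *regular* if all $b_i\neq0$ and every non-empty set $L^{-1}(\alpha)$ has interior points. Our three conditions are as follows.

**(A)** The formula is built from true and atoms with $b_i>0$, using $\wedge,\vee,\bigcirc,\mathsf U,\Box$.

**(B)** The origin is interior to $\mathbb X_{ver}$ and to $\mathbb U_{ver}$, and $\sigma(\theta)>0$ for almost every $\theta$.

**(C)** The parameterisation is standard, $(A,B)$ is reachable, and $p\le m=\operatorname{rank}B$. Further, $\mathbb X_{ver}=\{0\}$, the origin is interior to $\mathbb U_{ver}$, and the labelling is regular.

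We need the following consequence of the controller form [12, Section 6.4]. For the standard parameterisation with $(A,B)$ reachable and $\operatorname{rank}B=m$,

$$G_\theta(1/s)=s^{\iota}N(s)M(s)^{-1}. \tag{3}$$

Here $\iota=1$ if $D=0$ is imposed, and $\iota=0$ otherwise. The polynomial matrix $M$ is fixed and invertible on $|s|\le1$. The map $\theta\mapsto N$ is a linear bijection onto the real $p\times m$ polynomial matrices whose $j$-th column has degree at most $\nu_j$. The numbers $\nu_1\ge\dots\ge\nu_m\ge0$ are the controllability indices minus $\iota$.

**Proposition 1.** *For the standard parameterisation with $p\le\operatorname{rank}B$, we have $\sigma>0$ almost everywhere.*

**Proof.** Keep $p$ inputs with independent columns and restrict to their reachable subspace. This maps the parameter linearly onto that of a square model of the form (3), and it suffices to treat that model. Since $N=I$ is allowed, $\det N\not\equiv0$ almost everywhere. For such $N$, the polynomial $\det N(e^\tau s)$ has a zero on the unit circle for only finitely many $\tau\in\mathbb R$. Each map $N(s)\mapsto N(e^\tau s)$ is a linear automorphism, so Fubini's theorem gives the claim. $\Box$

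### 3.2 Tests on Finite Abstractions

By compactness, some power of $A(\eta)$ has norm at most $1/2$ throughout $\mathbb H$, and quantifier elimination finds one. This gives a computable bound on $\sum_t(t+1)\|A(\eta)^t\|$.

Call two sets of signals *$\delta$-close* if every member of either lies within $\delta$ of a member of the other. Comparing trajectories with the same input and initial state gives a computable $\Lambda$ such that $\mathcal Y(\theta)$ and $\mathcal Y(\theta')$ are $\Lambda\|\theta-\theta'\|$-close on $\Theta$.

**Lemma 2.** *For rational $\theta\in\Theta$ and $\delta\in(0,1]$, one can build a graph with $O(\delta^{-n-m})$ edges, labelled in $\mathbb Q^p$, with the following property. The label sequences of its infinite paths from initial nodes form a set $\delta$-close to $\mathcal Y(\theta)$.*

**Proof.** Choose rational $h$-nets inside $\mathbb X_{ver}$ and $\mathbb U_{ver}$, and let $[\cdot]$ denote rounding to $h\mathbb Z^n$. The initial nodes are the rounded points of the first net. For each $\hat u$ in the second net, draw an edge from $\hat x$ to $[A\hat x+B\hat u]$ with label $C\hat x+D\hat u$.

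Every trajectory can be paired with a path, and every path with a trajectory, so that initial states and inputs differ by $O(h)$. Summability of $\|A^t\|$ keeps the state error below a computable multiple of $h$. The reachable nodes therefore lie in a bounded set. Take $h$ to be a small multiple of $\delta$. $\Box$

Define the *margin*

$$\rho(\theta)=\inf\{\|y-v\|:\ y\in\mathcal Y(\theta),\ v\nvDash\psi\}.$$

A positive margin implies $\theta\in\Theta_\psi$. Call $\theta$ *firmly infeasible* if some $y\in\mathcal Y(\theta)$ violates $\psi$ and all signals sufficiently near $y$ have the same word as $y$.

Let $Q\subseteq\Theta$ be a box of radius at most $\delta/(2\Lambda)$, and build the graph at its centre. Its label sequences are $1.5\delta$-close to $\mathcal Y(\theta)$ for every $\theta\in Q$.

*Test I.* Let an edge with label $\hat y$ carry every letter $L(v)$ with $\|v-\hat y\|\le2\delta$. These letters are found by linear programming. The box *passes* if all resulting words satisfy $\psi$. Then

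$$Q\text{ passes}\ \Rightarrow\ \rho\ge\delta/2\text{ on }Q,\qquad Q\text{ fails}\ \Rightarrow\ \rho\le3.5\delta\text{ on }Q. \tag{4}$$

*Test II.* Keep only the edges that carry a single letter, and look for an infinite path from an initial node that violates $\psi$. If there is one, then $Q\cap\Theta_\psi=\emptyset$. If $\theta$ is firmly infeasible, there is one whenever $\theta\in Q$ and $\delta$ is small enough.

### 3.3 Margins Obtained by Scaling the Output

**Lemma 3.** *Suppose the origin is interior to $\mathbb X_{ver}$ and $\mathbb U_{ver}$. There is a computable rational $c_*>0$ such that $\mathcal Y(\theta)\supseteq c_*\epsilon^2\mathcal B$ whenever $\theta\in\Theta$, $0<\epsilon\le1$ and $\sigma(\theta)\ge\epsilon$.*

**Proof.** Put $F(\omega)=G_\theta(e^{i\omega})$ and $W=F^*(FF^*)^{-1}$. Then $\|W\|_2\le1/\epsilon$, and

$$W'=-WF'W+(I-WF)F'^*(FF^*)^{-1}$$

has norm at most $2\|F'\|_2/\epsilon^2$. The Fourier coefficients $W_j$ of $W$ are real. By Parseval and Cauchy–Schwarz, $\sum_{j\in\mathbb Z}\|W_j\|\le c/\epsilon^2$ with $c$ computable.

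Given a bounded signal $v$, extend it by zero to negative times and set

$$u(t)=\sum_jW_jv(t-j),\qquad x(t)=\sum_{j\ge1}A^{j-1}Bu(t-j).$$

This trajectory has output $v$, because $FW=I$. Both $\|u\|$ and $\|x(0)\|$ are $O(\|v\|/\epsilon^2)$. The trajectory is therefore admissible when $\|v\|\le c_*\epsilon^2$. $\Box$

**Lemma 4.** *Let $\theta\in\Theta_\psi$ and $r>0$. Suppose either that (A) holds and $r\le b_i/\|a_i\|_1$ for all atoms of $\psi$, or that $\mathcal Y(\theta)\supseteq r\mathcal B$. Then $\rho(\lambda\theta)\ge(1-\lambda)r$ for $0<\lambda<1$.*

**Proof.** Let $y\in\mathcal Y(\theta)$ and $v=\lambda y+(1-\lambda)w$ with $\|w\|\le r$. In the first case, $w(t)$ satisfies every atom of $\psi$. Each such atom that holds at $y(t)$ thus holds at $v(t)$, and monotonicity of the connectives gives $v\vDash\psi$. In the second case, $v\in\mathcal Y(\theta)$ by convexity. $\Box$

### 3.4 Systems Starting at Rest

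Lemma 3 fails when $\mathbb X_{ver}=\{0\}$. Each zero of $G_\theta$ outside the unit circle then imposes an exact linear equation on the output signal. We show that, for almost all positions of the zeros, approximate solvability of these equations implies solvability with room to spare.

A *polytopic automaton* is a Büchi automaton with an accepting run from every state, in which each edge $a$ carries a rational polytope $P_a\subset\mathbb R^p$. Each $P_a$ must have interior points and must not have the origin as a vertex. A signal $v$ *follows* an infinite path $w$ if $v(t)\in P_{w_t}$ for all $t$.

Let $\Gamma(s)$ be a row of $p$ real polynomials of degree at most $\nu'$, whose $p(\nu'+1)$ coefficients are linearly independent over $\mathbb Q$. Write

$$F_v(s)=\Gamma(s)\sum_{t\ge0}v(t)s^t .$$

A *configuration* $\mathbf s=(s_j)$ is a finite list of points, each in $(-1,1)$ or in the upper half of the open unit disc. Real and non-real entries carry one- and two-dimensional Lebesgue measure respectively.

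The configuration is *weakly solvable* if some $v$ follows a path $w$ from an initial state and satisfies

$$F_v(s_j)=0\quad\text{for all }j. \tag{5}$$

It is *strongly solvable* if, in addition, $w$ can be taken accepting with $\inf_t\operatorname{dist}(v(t),\partial P_{w_t})>0$.

**Lemma 5.** *For each polytopic automaton and each such $\Gamma$, almost every weakly solvable configuration is strongly solvable.*

The proof is in the Appendix.

**Lemma 6.** *Under (C), for every $\psi$, almost every parameter has positive margin or is firmly infeasible.*

**Proof.** If $D=0$ is imposed, then $y(0)=0$, and $L$ is constant near $0$. We drop this sample and replace $\psi$ by the $\omega$-regular property it induces on the remaining ones. Neither alternative in the statement changes. We may thus take $\iota=0$ in (3), and we identify signals with their power series.

**1. The output equations.** We claim that almost every $\theta$ has a configuration $\mathbf s$ and a constant $\kappa$ such that:

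- (i) every signal in $\mathcal Y(\theta)$ satisfies (5);
- (ii) every bounded $v$ satisfying (5) lies in $\kappa\|v\|\mathcal Y(\theta)$;
- (iii) for every polytopic automaton, weak solvability of $\mathbf s$ implies strong solvability.

Suppose $p<m$. A rank drop of $N(s)$ at a given $s\in\mathbb C$ has complex codimension $m-p+1\ge2$. So almost every $N$ has full row rank at all $s$, and hence a polynomial right inverse $N^+$. Take the empty configuration and the input $u=MN^+v$.

Suppose $p=m$. Let $\Gamma$ be the first row of $\operatorname{adj}N$, so that $\Gamma N=(\det N,0,\dots,0)$, and put $\nu'=\nu_2+\dots+\nu_p$. For $p=1$ we have $\Gamma=1$. The coefficients of $\Gamma$ are non-zero polynomials in the coefficients of columns $2,\dots,p$, and no two share a monomial. They are therefore linearly independent over $\mathbb Q$ for almost every choice of those columns.

For almost every such choice, the linear map from the first column to $\det N$ is onto the polynomials of degree at most $\nu_1+\nu'$. It suffices to check one choice. Put $s^{\nu_j}$ and $-1$ in rows $j-1$ and $j$ of column $j$. Then $\Gamma=\pm(1,s^{\nu_2},s^{\nu_2+\nu_3},\dots)$, and surjectivity follows from $\nu_j\le\nu_1$.

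Thus, almost everywhere, the zeros of $\det N$ are simple, avoid the unit circle, and are not zeros of the first entry $\Gamma_1$. Let $\mathbf s$ list those in the closed upper half of the disc. Property (i) is immediate.

At each $s_j$, the matrix $\operatorname{adj}N$ has rank one and non-zero first row. So (5) makes $(\operatorname{adj}N)v$ vanish at all zeros of $\det N$ in the disc. Division by $s-s_0$ is a bounded operation on bounded sequences if $|s_0|>1$. It is also bounded on series vanishing at $s_0$ if $|s_0|<1$. Hence $u=M(\operatorname{adj}N)v/\det N$ has norm $O(\|v\|)$, which gives (ii).

Simple zeros and the leading coefficient are local coordinates on polynomials. There are countably many polytopic automata. Lemma 5 and Fubini's theorem therefore give (iii). The sets involved are Borel, since locally weak solvability is a closed condition and strong solvability is an open one.

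**2. A zero margin becomes a firm violation.** Let $\theta$ satisfy (i)–(iii) and $\rho(\theta)=0$, and let $\lambda>1$. Choose a small rational $\delta$ with $6\kappa\delta\le\lambda-1$. Lemma 2 at a nearby rational parameter gives a graph whose label sequences are $2\delta$-close to $\mathcal Y(\theta)$. Choose a rational $\gamma\in(3\delta,4\delta)$ that differs from the moduli of all coordinates of its labels.

Form the product of this graph with a Büchi automaton for the violating words. To an edge with label $\hat y$ and letter $\alpha$, assign the closure of

$$\{v:\|v-\hat y\|<\gamma\}\cap L^{-1}(\alpha).$$

Delete edges with empty sets, and then states without accepting runs. By regularity and the choice of $\gamma$, the result is a polytopic automaton.

There are violating signals $v^i$ whose distance to $\mathcal Y(\theta)$ tends to zero. For large $i$ they follow accepting runs, and $F_{v^i}(s_j)\to0$ by (i). A diagonal subsequence shows that $\mathbf s$ is weakly solvable.

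By (iii) there is a strong solution $v$. It violates the property, and all nearby signals have the same word. Choose $y\in\mathcal Y(\theta)$ with $\|v-y\|\le6\delta$. By (i), (ii) and convexity,

$$v\in(1+6\kappa\delta)\mathcal Y(\theta)\subseteq\mathcal Y(\lambda\theta).$$

So $\lambda\theta$ is firmly infeasible.

**3. Conclusion.** Let $\mathcal Z$ be the closed set where both alternatives fail. Step 2 shows that $\mathcal Z\cap\lambda^{-1}\mathcal Z$ is null for every $\lambda>1$. If $\mathcal Z$ had positive measure, so would this intersection for $\lambda$ near one. $\Box$

### 3.5 Convergent Approximation of the Feasible Set

**Theorem 7.** *For the stable model set (2) and every LTL formula $\psi$, one can compute finite unions of boxes*

$$\underline\Theta_k\subseteq\Theta\cap\Theta_\psi\subseteq\overline\Theta_k,\qquad k=1,2,\dots$$

*For fixed models, operating conditions and labelling, step $k$ takes time $2^{O(k+|\psi|)}$. The volume $V_k$ of $\overline\Theta_k\setminus\underline\Theta_k$ satisfies:*

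- *under (A), $V_k\le2d\,2^{-k}\operatorname{vol}\Theta$;*
- *under (B), $V_k\le c\,2^{-\beta k}$, where $c,\beta>0$ depend neither on $\psi$ nor on the labelling;*
- *under (C), $V_k\to0$.*

**Proof.** Put $\epsilon=2^{-k}$. With $\delta$ chosen below, partition $\Theta$ into boxes of radius at most $\delta/(2\Lambda)$. Accept the boxes that pass Test I, and let $\underline\Theta_k$ be their union. Let $\overline\Theta_k$ be the union of the boxes that are not rejected.

**1. The general case and (C).** Take $\delta=\epsilon$ and reject by Test II. Section 3.2 gives the inclusions. A parameter that has positive margin or is firmly infeasible is decided for all large $k$. Under (C), Lemma 6 and dominated convergence give $V_k\to0$.

**2. Cases (A) and (B).** Under (A), take a rational $r\le1$ as in Lemma 4 and call every box *tame*. Under (B), take $r=\min(1,c_*)\epsilon^2$ and call a box tame if $\sigma\ge\epsilon$ on it. Quantifier elimination decides tameness.

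Put $\lambda=1-\epsilon$ and $\delta=\epsilon r/4$. Reject $Q$ if it is tame and $\lambda Q$ fails Test I. In that event (4) gives $\rho(\lambda\theta)<\epsilon r$ on $Q$, so $Q\cap\Theta_\psi=\emptyset$ by Lemmas 3 and 4.

Let $\theta$ lie in a tame undecided box $Q$. Since $\lambda Q$ passes, $\lambda\theta\in\Theta_\psi$. Since $Q$ fails, $\rho(\theta)<\epsilon r$, and Lemma 4 gives $\lambda^{-1}\theta\notin\Theta_\psi$.

The feasible set is closed under shrinking $\xi$. Under (A) this follows from Lemma 4, and under (B) from convexity and $0\in\mathcal Y(\theta)$. Fix $\eta$ and a ray in $\xi$. The feasible radii form an initial interval, with endpoint $t_*$ say, and the tame undecided radii lie in $[\lambda t_*,t_*/\lambda]$. In polar coordinates, they occupy at most the fraction

$$1-\lambda^{2d}\le2d\epsilon$$

of the volume of $\Theta$. This proves the bound under (A).

Under (B) it remains to bound the other boxes. The function $\sigma$ is Lipschitz and semialgebraic on $\Theta$, and it is $O(\epsilon)$ on these boxes. Its zero set is null, hence contained in that of a non-zero polynomial $P$. The Łojasiewicz inequality [13, Corollary 2.6.7] gives $|P|^q\le c\sigma$ on $\Theta$ for some $q,c$. The set $\{|P|\le t\}\cap\Theta$ has volume bounded by a constant times a positive power of $t$, and the bound follows.

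In all cases there are $2^{O(k)}$ boxes, each graph has size $2^{O(k)}$, and model checking adds a factor $2^{O(|\psi|)}$ [11]. $\Box$

**Corollary 8.** *Problem 1 is solvable under each of (A), (B), (C). Under (A) or (B), with models, operating conditions and labelling fixed, it takes $\varepsilon^{-O(1)}2^{O(|\psi|)}$ operations and $\varepsilon^{-O(1)}$ posterior integrals over boxes.*

**Proof.** The posterior probabilities of $\underline\Theta_k$ and $\overline\Theta_k$ enclose (1) and differ by $O(V_k)$. Compute them with error at most $\varepsilon/8$, and stop when the computed values differ by at most $\varepsilon/2$. $\Box$

A Gaussian posterior on $\mathbb R^d$ is handled by taking $R$ large and adding the tail probability to the upper bound.

### 3.6 Case Study: Recurrence and Conditional Safety

The case study of [1] is a second-order Laguerre model with $a=0.4$, $\mathbb X_{ver}=\{0\}$ and $\mathbb U_{ver}=[-0.2,0.2]$. After absorbing the factor $\sqrt{1-a^2}$ into $\theta$, its data are rational and

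$$G_\theta(z)=\frac{\theta_1(z-a)+\theta_2(1-az)}{(z-a)^2}.$$

Let $\phi_1$ denote $|y|\le0.5$ and $\phi_2$ denote $|y|\le0.1$.

The recurrence property $\Box\Diamond\phi_1$ and the property $\Box(\phi_1\vee\bigcirc\phi_1)$ fall under (A). At step $k$, at most a fraction $4\cdot2^{-k}$ of the parameter box is undecided.

The property $\Box(\neg\phi_2\vee\bigcirc\phi_1)$ uses negation. The model is reachable and the labelling is regular, so (C) applies. The zero of $G_\theta$ lies outside the unit circle when $|\theta_2|>|\theta_1|$, so the equations (5) are present on half of the box. None of these three formulae belongs to the fragment of [1].

### 3.7 Discussion on the Generalisation of the Results

The rank condition in (B) cannot simply be dropped. Hilbert's tenth problem has been used in a related way for multiple reachability in linear systems [14].

**Theorem 9.** *No algorithm distinguishes confidence $0$ from confidence $1$ for all stable model sets and LTL formulae. This holds for the standard parameterisation with $B=0$ and with $\mathbb X_{ver},\mathbb U_{ver}$ cubes centred at the origin.*

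**Proof.** Solvability in $\mathbb N$ of systems of equations $n_i=1$, $n_i+n_j=n_l$, $n_in_j=n_l$ in unknowns $n_1,\dots,n_q$ is undecidable [15]. Use $p=2(q+1)$ outputs $f_0,g_0,\dots,f_q,g_q$, and put

$$A=\tfrac12\begin{bmatrix}I_p&I_p\\0&I_p\end{bmatrix},\qquad C=[C_1\ C_2],\qquad D=0.$$

For $x(0)=(x_1,x_2)$, the output is $2^{-t}(C_1x_1+C_2x_2+tC_1x_2)$. Almost every $C_1$ is invertible. With homogeneous atoms, the words of the model are then exactly those of all signals affine in $t$.

Write $e_j=(f_j+g_j)/2$. On affine signals, the formula

$$(f_j=0)\wedge\bigcirc(f_j=g_j)\wedge\bigcirc\bigcirc(g_j=0)$$

says that $f_j=c_jt$ and $e_j=c_j$ for a constant $c_j$. Take the conjunction of these formulae with $e_0>0$ and all $\Diamond(f_0=e_j)$. It says that $n_j=c_j/c_0\in\mathbb N$. Add the three kinds of equation as

$$e_i=e_0,\qquad e_i+e_j=e_l,\qquad\Diamond(f_0=e_i\wedge f_j=e_l).$$

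The negation of the whole conjunction has confidence $0$ if the system is solvable, and confidence $1$ otherwise. $\Box$

Some cases remain open. We have no rate under (C). For formulae outside (A), we do not settle reachable systems with more outputs than inputs, initial sets other than those in (B) and (C), or irregular labellings at rest. The algorithm is also exponential in the state, input and parameter dimensions.

## Appendix: Derivation of Lemma 5

Logarithms are to base two. The letters $k,m,n,\alpha$ have local meanings here.

### A.1 Entropy of sequences with values in an antichain

Fix a finite set $\mathcal D\subset\mathbb R$. Call $s\in(-1,1)$ *separated* if, for some $C$, we have $|P(s)|\ge C^{-T}$ for all $T$ and all non-zero polynomials $P$ of degree below $T$ with coefficients in $\mathcal D-\mathcal D$.

Almost every $s$ is separated. Indeed, after division by a power of $s$, these polynomials lie in a compact family of non-zero analytic functions. On a compact interval, $\max_{i\le q}|P^{(i)}|$ is therefore uniformly bounded below for some $q$. So $\{|P|<\epsilon\}$ has measure $O(\epsilon^{1/q})$ there, and Borel–Cantelli applies.

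An *antichain* is a subset of $\mathbb R^k$ whose differences avoid some fixed open orthant. The next lemma is only a tool, and we claim no novelty for it. Its proof adapts Hochman's entropy-growth method [16] and Rapaport's induction over coordinates [17]. For $k=1$ the entropy formula in the proof is due to Jordan and Rapaport [18].

**Lemma 10.** *Let $s_1,\dots,s_k$, $k\ge1$, be non-zero and separated, with distinct moduli. Put $\chi_j=-\log|s_j|$, $\chi=\sum_j\chi_j$ and $\Pi a=(\sum_ta_ts_j^t)_j$. Let $\Omega\subseteq\mathcal D^{\mathbb N}$ be non-empty, closed and shift-invariant. If $\Pi\Omega$ is covered by finitely many antichains, then the topological entropy $h$ of $\Omega$ is less than $\chi$.*

**Proof.** Put $S=\operatorname{diag}(s_j)$. Let $[Z]_n$ be the cell of a random vector $Z$ in the half-open grid with sides $2^{-\lfloor n\chi_j\rfloor}$. Write $H_n(Z)=H([Z]_n)$ and $H_{n,\ell}=H_{n+\ell}-H_n$. The latter is concave in the law of $Z$. Moving $Z$ by boundedly many level-$n$ cells changes $H_n$ by $O(1)$. For bounded $Z$,

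$$H_{n,\ell}(a+S^nZ)=H_\ell(Z)+O(1),\qquad H_m(Z)=\frac1\ell\sum_{n<m}H_{n,\ell}(Z)+O(\ell). \tag{6}$$

Choose a two-sided ergodic process $W$ of entropy rate $h$ with $(W_t)_{t\ge0}\in\Omega$, and put $Y=\Pi(W_t)_{t\ge0}$. We prove by induction on $k$, without using the antichains, that

$$\alpha:=\lim_n H_n(Y)/n=\min(h,\chi). \tag{7}$$

The case $k=0$ is trivial. An antichain meets at most one cell on each grid diagonal in the direction of its orthant. Hence $\alpha\le\chi-\min_j\chi_j$, and (7) implies the lemma.

**1. Conditioning on the past.** Let $\pi_n=(W_{n+t})_{t<0}$. Let $\nu_\pi$ be the law of $Y$ given $\pi_0=\pi$, and put $\varphi_\ell(\pi)=H_\ell(\nu_\pi)$. Conditioning on $W_{[0,n)}$ writes $\nu_{\pi_0}$ as a mixture of translates of $S^n\nu_{\pi_n}$. So

$$\frac{\varphi_m(\pi_0)}m\ge \mathbf E\Big[\frac1m\sum_{n<m}\frac{\varphi_\ell(\pi_n)}\ell\,\Big|\,\pi_0\Big]-O\Big(\frac1\ell+\frac\ell m\Big).$$

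Put $\alpha=\limsup\mathbf E\varphi_\ell/\ell$. By the mean ergodic theorem, the negative part of $\varphi_m/m-\alpha$ tends to zero in $L^1$. Hence $\varphi_m/m\to\alpha$ in $L^1$. Also

$$0\le H_m(Y)-\mathbf E\varphi_m\le I(W_{[0,m)};\pi_0)+O(1)=o(m).$$

Thus the limit in (7) exists, and clearly $\alpha\le\min(h,\chi)$.

Assume $\alpha<h$. We must show that $\alpha=\chi$. Let $\varphi^{(j)}_\ell$ be the analogue of $\varphi_\ell$ with coordinate $j$ deleted. Its limiting rate is below $h$, so by induction $\varphi^{(j)}_\ell/\ell\to\chi-\chi_j$ in $L^1$.

**2. A convolution without entropy growth.** We claim that there is $\epsilon>0$ with the following property. For each $m$ there is a random probability measure $\mu$ on a fixed bounded set, coupled with a copy $\pi$ of $\pi_0$, such that

$$\mathbf EH_m(\mu)\ge\epsilon m-O(1),\qquad \mathbf EH_m(\mu*\nu_\pi)\le\alpha m+O(1). \tag{8}$$

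Let $X=(\sum_{t<T}W_ts_j^t)_j$. By separation, there is an integer $q\ge2$, independent of large $T$, such that $[X]_{qT}$ determines $W_{[0,T)}$. With $V=W_{[T,qT)}$,

$$H([X]_{qT}\mid[X]_T,V)\ge H(W_{[0,qT)})-H(V)-H_T(X)=(h-\alpha)T+o(T).$$

For $T\le n<qT$, let $\mathcal F_n$ be generated by $[X]_n$ and $W_{[T,n)}$. Let $\mu_n$ be the conditional law, given $\mathcal F_n$, of $S^{-n}(X-a)$, where $a$ is the corner of $[X]_n$. Then

$$\mathbf EH_m(\mu_n)\ge H([X]_{n+m}\mid[X]_n,V)-O(1).$$

By telescoping, the average over $n$ is at least $m(h-\alpha)/q-O(1)$ for large $T$.

Since $\mathcal F_n$ determines $[Y]_n$ up to boundedly many choices,

$$H([Y]_{n+m}\mid\mathcal F_n)\le H_{n,m}(Y)+O(1).$$

For large $T$, the right side averages to $\alpha m+O(1)$.

Now compare the laws of $W_{[n,n+m)}$ given $\pi_n$ and given $W_{[T,n)}$. By martingale convergence, their expected total variation distance tends to zero as $n-T\to\infty$. Both $X$ and $\mathcal F_n$ are determined by $\pi_n$. So, given $\mathcal F_n$, the joint law of $X$ and this block is asymptotically a product, whose second factor may be replaced by the law given $\pi_n$. For fixed $m$ only boundedly many cells occur. Therefore, for large $n-T$,

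$$H([Y]_{n+m}\mid\mathcal F_n)=\mathbf EH_m(\mu_n*\nu_{\pi_n})+O(1).$$

Taking $T$ large and $n$ uniformly at random proves (8).

The Kaimanovich–Vershik inequality (see [16]), applied after rounding to the grid, reads

$$H_m(\mu^{*M}*\nu)\le H_m(\nu)+M\big(H_m(\mu*\nu)-H_m(\nu)\big)+O_M(1).$$

Thus for every fixed $M$,

$$\mathbf EH_m(\mu^{*M}*\nu_\pi)\le\alpha m+o(m). \tag{9}$$

**3. Progressions along coordinate axes.** Fix $\ell_0$ with $\epsilon\ell_0/2\ge2+k\log3$. Call a level $n$ *spread* if $H_{n,\ell_0}(\mu)\ge\epsilon\ell_0/2$. By (6) and (8), for large $m$ the expected proportion of spread levels below $m$ is at least some $c_0>0$.

At a spread level, let $Z,Z'$ have law $\mu$ and be conditionally independent given a common level-$n$ cell. By Fano's inequality, their level-$(n+\ell_0)$ cells are neither equal nor adjacent with probability bounded below. So, with probability at least $c_1$,

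$$c_1\le\|S^{-n}(Z'-Z)\|\le2.$$

The constants $c_0,c_1$ depend only on $\epsilon$ and $S$.

Given $\tau>0$, some $v$ in a fixed finite net of this annulus is within $\tau$ of $S^{-n}(Z'-Z)$ with probability at least $c(\tau)>0$. Sample $\mu^{*M}$ by drawing $M$ such pairs and choosing one member of each by a fair coin. Given $M'$, take $M$ so large that, with probability at least $1/2$, there are $M'$ pairs with this property. Condition on everything except their coins. Half of $\mu^{*M}$ is then a mixture of laws of

$$a+S^n(Jv+\mathrm{err}),\qquad J\sim\mathrm{Bin}(M',\tfrac12),\quad\|\mathrm{err}\|\le M'\tau.$$

Fix $\ell$ and put $\vartheta=2^{-\ell\chi}$. The $\chi_j$ are distinct. So for all but $O(\ell)$ values of $i\ge0$, the vector $v'=S^iv$ has a coordinate $j$ with

$$0<|v'_j|\le\vartheta,\qquad |v'_{j'}|\le\vartheta|v'_j|\quad(j'\ne j).$$

Choose $i_*$, depending on $\ell$ but not on $v$, so that this holds for half of the $i\in\{1,\dots,i_*\}$. For these $i$, the number $N=\lceil1/|v'_j|\rceil$ is bounded in terms of $\ell$. Choose $M'$ so that, for each such $N$, half of the binomial law is a mixture of uniform laws on $N$ consecutive integers. Then set $\tau=\vartheta/M'$, and choose $M$ as above.

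For $n'=n-i\ge0$, a quarter of $\mu^{*M}$ is now a mixture of laws of

$$a+S^{n'}\big(Uv'_j\mathbf e_j+O(\vartheta)\big),\qquad U\text{ uniform on }\{0,\dots,N-1\}.$$

Call such a level $n'$ *good*. By double counting, the expected proportion of good levels is at least $c_0/3$ for large $m$.

**4. Entropy growth.** Let $Y'$ have law $\nu_{\pi'}$ and be independent of $U$. Revealing the coordinates other than $j$ first gives

$$H_\ell(Uv'_j\mathbf e_j+Y')\ge\varphi_\ell^{(j)}(\pi')+\ell\chi_j-O(1).$$

Decompose $\nu_\pi$ at level $n$ as in step 1. Use this bound on the good quarter of $\mu^{*M}$, and the bound $\varphi_\ell(\pi')-O(1)$ elsewhere. The new past $\pi'$ has the law of $\pi_0$, so the $L^1$ limits yield

$$\mathbf EH_{n,\ell}(\mu^{*M}*\nu_\pi)\ge\ell\alpha+\tfrac\ell4(\chi-\alpha)\mathbf P(n\text{ good})-o(\ell).$$

The error is uniform in $n,m,M$. Sum using (6), compare with (9), and let first $m$ and then $\ell$ tend to infinity. We obtain $c_0(\chi-\alpha)/12\le0$, which proves (7). $\Box$

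### A.2 Multiple zeros of series with low entropy

For $a\in\mathcal D^{\mathbb N}$, let $\Omega(a)$ be the set of limit points of its shifts.

**Lemma 11.** *Fix $0\le e<k$ and real polynomials $b_1,\dots,b_e$. Consider real tuples with $0<|s_1|<\dots<|s_k|<1$ and $\det(b_i(s_j))_{i,j\le e}\ne0$. Only a null set of them admits a non-zero series*

$$F(s)=\sum_ta_ts^t+\sum_{i\le e}\beta_ib_i(s),\qquad a\in\mathcal D^{\mathbb N},\ \beta\in\mathbb R^e,$$

*that has a multiple zero at every $s_j$ and for which $\Omega(a)$ has entropy below $-\sum_{j>e}\log|s_j|$.*

**Proof.** For any such $(\mathbf s,a,\beta)$, there are $\ell$, $T_0$ and a set $\mathcal W$ containing all $\ell$-blocks of $a$ after time $T_0$, with $|\mathcal W|^{1/\ell}\prod_{j>e}|s_j|<1$. By countability we may fix these data and the orders $q_j\ge2$ of the zeros. By the Lindelöf property we may work near one triple. Choose $\varrho_1<\dots<\varrho_k<1$ with $\varrho_j>|s_j|$ and

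$$|\mathcal W|^{1/\ell}\prod_{j>e}\varrho_j<1.$$

Take two triples in a small neighbourhood whose digits agree before time $T$, and put $\Delta=\|\beta-\tilde\beta\|$. The derivative $F^{(q_j)}$ is bounded away from zero near $s_j$. Comparing the zeros of $F^{(q_j-1)}$ and $\tilde F^{(q_j-1)}$ gives

$$|s_j-\tilde s_j|=O(\Delta+\varrho_j^T).$$

Also $(F-\tilde F)(\tilde s_j)=F(\tilde s_j)=O(|s_j-\tilde s_j|^2)$. Use this for $j\le e$ and invert the matrix $(b_i(\tilde s_j))$. We get $\Delta=O(\Delta^2+\varrho_e^T)$, hence $\Delta=O(\varrho_e^T)$. If $e=0$, then $\Delta=0$.

So $|s_j-\tilde s_j|=O(\varrho_j^T)$ for $j>e$. The last $k-e$ coordinates are covered by $O(|\mathcal W|^{T/\ell})$ boxes of volume $O(\prod_{j>e}\varrho_j^T)$. The total volume tends to zero. $\Box$

### A.3 Proof of Lemma 5

We find many strongly solvable configurations near a supposed density point of the exceptional set. An argument of this type is used in [19] for single roots of power series with integer coefficients. The obstacle here is that several real zeros of even order may leave the real axis under perturbation.

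**1. Preparation.** Fix the numbers $r$ and $r'$ of real and non-real entries, and put $K=r+2r'$. The case $K=0$ is immediate. We work in the open set of full measure where the entries are distinct and $\Gamma_1(s_j)\ne0$.

Let $\mathcal T$ be the space of signals supported on the first component and on times $t<K$. By interpolation, $f\mapsto(F_f(s_j))_j$ is an isomorphism from $\mathcal T$ onto $\mathbb R^r\times\mathbb C^{r'}$.

Call a signal following a path *interior* if each sample is interior to its polytope. An interior solution of (5) from an initial state gives a strong solution. To see this, keep a long prefix, continue with barycentres along an accepting run, and correct the small error within $\mathcal T$.

Suppose the set $E$ of weakly but not strongly solvable configurations has positive measure. Let $\mathbb K$ be the field generated by the coefficients of $\Gamma$. Let $\mathcal D$ be the finite set of coefficients of the series $F_v$ whose samples $v(t)$ are all vertices. Choose $\mathbf s\in E$ such that:

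- $E$ has density one at $\mathbf s$ with respect to shrinking axis-parallel boxes of arbitrary shape, which holds almost everywhere by the strong density theorem [20];
- the $K$ real coordinates of $\mathbf s$ are algebraically independent over $\mathbb K$;
- its real entries are separated;
- no tuple of its real entries lies in a null set of Lemma 11 with $b_i\in\mathbb K[s]$.

Let $y$ be a weak solution along a path $w$, and put $F=F_y$.

**2. Almost all samples are vertices.** Let $\mathcal V$ be the space of finitely supported signals $f$ with each $f(t)$ parallel to the smallest face of $P_{w_t}$ containing $y(t)$. It is spanned by rational signals. So the space $\{F_f:f\in\mathcal V\}$ has a basis $b_1,b_2,\dots$ in $\mathbb K[s]$. Let $e_0$ be its dimension. By algebraic independence, any square matrix of values of distinct $b_i$ at distinct points among the $s_j,\bar s_j$ is invertible.

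Suppose $e_0\ge K$. Take an interior signal $g$ along $w$, and $f\in\mathcal V$ with $F_{g+f}(s_j)=0$ for all $j$. For small $\epsilon>0$, the signal $(1-\epsilon)y+\epsilon(g+f)$ is an interior solution, a contradiction.

Hence $e_0<K$. Since $\Gamma v\not\equiv0$ for rational $v\ne0$, all but finitely many $y(t)$ are vertices. Vertices are non-zero and rational, so the late coefficients of $F$ are non-zero. In particular $F\not\equiv0$. Replacing each sample by a vertex of its face gives

$$F=\sum_ta_ts^t+\sum_{i\le e_0}\beta_ib_i,\qquad a\in\mathcal D^{\mathbb N}. \tag{10}$$

Write $F(s)\sim c_j(s-s_j)^{q_j}$ near $s_j$. Number the entries so that $s_1,\dots,s_k$ are the real ones with even $q_j$, in order of increasing modulus. Put $e=\min(e_0,k)$. Perturb $y$ within $\mathcal V$ and then move it slightly towards the barycentres. This gives an interior signal $g$ along $w$ with

$$c_jF_g(s_j)<0\qquad(j\le e). \tag{11}$$

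**3. No limiting tail can be improved.** Let $y^{[T]}(t)=y(T+t)$. Consider times $T\to\infty$ of fixed parity, at which $w$ is in a fixed state, and along which $y^{[T]}\to y^*$ sample by sample. We claim that no signal $g^*$ following a path from that state satisfies

$$c_js_j^T\,F_{g^*-y^*}(s_j)<0\qquad(e<j\le k). \tag{12}$$

Suppose one does. After small perturbations, $g^*$ is interior, and $F_g$ and $F_{g^*-y^*}$ are non-zero at every entry of $\mathbf s$. Choose $\varrho\in(0,1)$, different from all $|s_j|$, with $|s_j|<\varrho$ for $j\le e$ and $|s_j|>\varrho$ for $e<j\le k$.

For $f$ in a fixed small neighbourhood of $0$ in $\mathcal T$, define the interior signal

$$v(t)=(1-\varrho^T)y(t)+\varrho^T(g+f)(t)\quad(t<T),\qquad v^{[T]}=g^*+f .$$

Then

$$F_v=F+\varrho^TF_{(g+f-y)\mathbf 1_{t<T}}+s^TF_{g^*+f-y^{[T]}}.$$

For every entry of $\mathbf s$, put

$$(\zeta_j,h_j)=\begin{cases}(\varrho^T,\ F_g(s_j))&\text{if }|s_j|<\varrho,\\ (s_j^T,\ F_{g^*-y^*}(s_j))&\text{if }|s_j|>\varrho.\end{cases}$$

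Choose $\omega_j$ with $c_j\omega_j^{q_j}=-\zeta_jh_j$. By (11) and (12), it can be taken real whenever $s_j$ is real. Let $x_j=s_j+\omega_j(1+\tau_j)$, where $|\tau_j|\le\tau_0$ and $\tau_j$ is real for real $s_j$. Since $\omega_j$ is exponentially small, $x_j^T/s_j^T\to1$. Hence, uniformly in $\tau$ and $f$,

$$F_v(x_j)/\zeta_j\ \longrightarrow\ h_j\big(1-(1+\tau_j)^{q_j}\big)+F_f(s_j).$$

Both sides are affine in $f$, and the limiting linear part is invertible. So for a small fixed $\tau_0$ and all large $T$, some admissible $f$ makes every $F_v(x_j)$ vanish. All these configurations $(x_j)$ are strongly solvable. They fill a fixed fraction of the box centred at $\mathbf s$ with half-sides $2|\omega_j|$. This contradicts density one and proves the claim.

**4. Conclusion.** Limiting tails exist by compactness, and (12) is vacuous if $e=k$. So $e=e_0<k$.

Apply the claim with $g^*$ another limiting tail of the same state and parity. For each state and parity, the vectors $(F_{y^*}(s_j))_{e<j\le k}$ then form an antichain. For large $T$, the series $\sum_ta_{T+t}s^t$ differs from $F_{y^{[T]}}$ by one of finitely many polynomials. So the values of $\Omega(a)$ at $s_{e+1},\dots,s_k$ are covered by finitely many antichains.

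By Lemma 10, the entropy of $\Omega(a)$ is below $-\sum_{e<j\le k}\log|s_j|$. By (10), the tuple $(s_1,\dots,s_k)$ lies in a null set of Lemma 11. This contradicts the choice of $\mathbf s$. $\Box$
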